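\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\Per}{\mathrm{Per}}
\newcommand{\Fail}{\mathrm{Fail}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Calibration Failures and the Value of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An expert's forecasts are checked for calibration in every period $t$, with error margin $t^{-\alpha}$. How often must she fail if she does not know the process? We consider stationary ergodic processes with finitely many conditional probabilities. For $0<\alpha<1/2$, an informed expert earns the Bayesian persuasion value and fails finitely often. We construct a single strategy that earns the same value on every such process and fails in a vanishing fraction of periods. Our main result is a matching lower bound: with at least four states and $3/7<\alpha<1/2$, no strategy makes this fraction vanish at a prescribed rate on all such processes, however slow the rate. With enough states, $3/7$ can be replaced by any number above $1/3$. In this range, for sufficiently high, nondecreasing punishments of at most polynomial growth, knowing the process has value exactly when the punishments are unbounded.
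\end{abstract}

\maketitle

\section{Introduction}

A client who buys forecasts can audit them, but he cannot see what the forecaster knows. Consider a grid operator who hires a firm to predict wind conditions. Each day he compares the firm's past forecasts with the observed frequencies, and he fines the firm when the discrepancy is too large. The firm has its own stake in his decisions. Does a firm that knows the law of the weather earn more than one that knows nothing?

Jain and Perchet (2024) pose this question in a dynamic sender-receiver game. Their states follow a stationary ergodic process whose conditional probabilities take finitely many values. When the error margins are tailored to the process and the punishment is high enough, they show that the optimal payoff of an \emph{informed} sender is the value of a static persuasion problem. For an \emph{uninformed} sender facing an ergodic Markov chain, they obtain approximately the payoff from no disclosure. They propose the difference as a benchmark for the value of information.

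We determine how far the guarantee for the uninformed sender can be improved. Both senders face the same test in every period. Its error margin is $t^{-\alpha}$, where $0<\alpha<1/2$ does not depend on the process. These are the polynomial margins that eventually accept truthful forecasts of a fair coin. Under them, the informed sender earns the persuasion value and fails only finitely often (Proposition~\ref{prop:informed}).

Our main result is a lower bound (Theorem~\ref{thm:lower}). Suppose that there are at least four states and that $\alpha>3/7$. Fix any function $\delta(T)\to0$. We construct a distribution over stationary ergodic processes on which every uninformed strategy almost surely fails at least $\delta(T)T$ of the first $T$ tests, for infinitely many $T$. The processes share a set of nine possible conditional probabilities. The sender may know this set, and also the distribution from which the process is drawn. Larger state spaces extend the result to every $\alpha>1/3$.

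The bound cannot be strengthened to a positive fraction of failures. For every finite state space and every $\alpha<1/2$, we construct one strategy that, on every process in the class, fails $o(T)$ times and earns the full persuasion value (Theorem~\ref{thm:upper}). We need no Markov or mixing assumption, and no restriction on the receiver's indifferences.

Under a constant punishment, therefore, the gap between the informed and the uninformed sender closes completely. But in the range of Theorem~\ref{thm:lower}, a punishment that tends to infinity, however slowly, drives the uninformed sender's guarantee to $-\infty$. If it grows at most polynomially, the informed sender loses nothing (Corollary~\ref{cor:value}).

Section~\ref{sec:model} describes the game, and Section~\ref{sec:results} states the results and explains the constructions. Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in Appendix~\ref{sec:proofs}.

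\section{Dynamic forecasting game}\label{sec:model}

There is a finite set $\Omega$ of $d\ge2$ states and a finite set $A$ of actions. The states $(\omega_t)_{t\ge1}$ have law $\mu$, which the players do not influence. The \emph{conditional} in period $t$ is $p_t=\mu(\cdot\mid\omega_1,\dots,\omega_{t-1})$. Let $\cP$ be the class of stationary ergodic laws for which there is a finite set $D\subset\Delta(\Omega)$ that almost surely contains every $p_t$. The set $D$ may depend on $\mu$.

Before $\omega_t$ is observed, the sender (she) announces a forecast $f_t\in\Delta(\Omega)$. A strategy may randomize and may use all earlier states and forecasts. An informed sender chooses her strategy as a function of $\mu$. An uninformed sender uses one strategy for all $\mu$.

\smallskip
\textbf{Calibration Test:} Write $\delta_\omega$ for the point mass at $\omega$ and $\|\cdot\|$ for the Euclidean norm. The cumulative calibration error is
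\[
\Err_T=\sum_{f}\Big\|\sum_{t\le T:\,f_t=f}(\delta_{\omega_t}-f)\Big\|.
\]
The sender passes in period $T+1$ if $\Err_T/T\le T^{-\alpha}$. She always passes in period $1$. Let $\Fail_T$ count her failures in the first $T$ periods.

\smallskip
\textbf{Pass:} The receiver (he) plays $\hat a(f_t)$, an action that maximizes his expected payoff $u_R$ under $f_t$. Ties are resolved in the sender's favor. She receives $u_S(\omega_t,\hat a(f_t))$.

\smallskip
\textbf{Fail:} The sender receives $-c_t$, where $(c_t)$ is positive and nondecreasing.

\smallskip
Let $U_T$ be her realized average payoff over the first $T$ periods. Her \emph{long-run payoff} is $\liminf_T\E[U_T]$. We extend payoffs linearly to beliefs and put $L=\max_a\|u_S(\cdot,a)\|$. This is the game of Jain and Perchet (2024), except that their punishment is constant and their margins may depend on $\mu$.

\section{Main results}\label{sec:results}

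\subsection{Persuasion problem}

The indirect utility $\hat u_S(f)=u_S(f,\hat a(f))$ is upper semicontinuous, and $|\hat u_S|\le L$. Let $p\in\Delta(\Omega)$ have a finitely supported law $P$. The persuasion value $\Per(P)$ is the maximum of $\E[\hat u_S(\E[p\mid j])]$ over random signals $j$ about $p$. Merging signals that induce the same action shows that $|A|$ signals suffice.

We use two facts from Jain and Perchet (2024; Lemma 2 and Theorem 1, with their proofs). Fix $\mu\in\cP$. First, the empirical distribution of the conditionals converges almost surely to a distribution $C_\mu$. In the two-sided extension of $\mu$, this is the law of the conditional given the infinite past. Second, if the margins tend to zero and the punishment is a constant $c>(1+\sqrt2)L$, no strategy has long-run payoff above $\Per(C_\mu)$.

\begin{definition}
A strategy \emph{earns the persuasion value} on $\mu$ if, almost surely,
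\[
\Fail_T=o(T)\qquad\text{and}\qquad
\liminf_{T\to\infty}\frac1T\sum_{t\le T}u_S(\omega_t,\hat a(f_t))\ge\Per(C_\mu).
\]
\end{definition}

If punishments are bounded, Fatou's lemma shows that such a strategy has long-run payoff at least $\Per(C_\mu)$.

\subsection{Informed sender}

The informed sender can persuade while making late failures extremely unlikely.

\begin{proposition}\label{prop:informed}
Let $0<\alpha<1/2$ and $\mu\in\cP$. There are a constant $C$ and a strategy that earns the persuasion value on $\mu$ and fails in period $t$ with probability at most $C\exp(-t^{1-2\alpha}/C)$.
\end{proposition}

\subsection{Uninformed sender}

For an integer $r\ge1$, put
\[
\alpha_r=\frac{r+2}{3r+4}.
\]
Thus $\alpha_1=3/7$, and $\alpha_r$ decreases to $1/3$.

\begin{theorem}\label{thm:lower}
Let $d\ge2^r+2$ and $\alpha_r<\alpha<1/2$, and let $\delta(T)\to0$. There are horizons $H_1<H_2<\cdots$ and a probability distribution $\Pi$ on $\cP$ with the following property. For every strategy and for $\Pi$-almost every $\mu$, almost surely
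\[
\Fail_{H_k}\ge\delta(H_k)H_k\qquad\text{for all sufficiently large }k.
\]
The conditionals of the processes drawn from $\Pi$ lie in a common set of size $3(2^r+1)$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Take $r=1$. A state consists of a fair coin and a binary label. The process moves among infinitely many regimes. In regime $k$, about half of the labels are read from a large stack of cards. A table, applied to the recent coin tosses, specifies which card to read. A sender who knows the table sees each label as either a copy of an earlier label or a new fair bit. This keeps the set of conditionals finite.

The distribution $\Pi$ draws the tables at random. To the uninformed sender, the cards then appear to be drawn at random, and their labels have a slight bias. From time to time the cards are relabeled and the bias changes. If her forecasts ignore these changes, she fails in a large share of the regime. If they follow the changes, she uses many different forecasts. Each of them accumulates its own error on the fair coin, and these errors together make her fail. The regimes are arranged so that the resulting fraction of failures depends on $k$ but not on the time scale of regime $k$. That time scale can then be made as large as $\delta$ requires.
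\end{proof}

The next theorem shows that the condition $\delta(T)\to0$ cannot be dropped.

\begin{theorem}\label{thm:upper}
For every game and every $0<\alpha<1/2$, there is a single strategy that earns the persuasion value on every $\mu\in\cP$.
\end{theorem}

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
The sender uses exponential weights to choose among signaling policies that depend on a few recent states. Each policy has an error budget slightly above $\sqrt T$, and may abstain in order to respect it. Abstentions are covered by $d$ reserve forecasts, built from the covariance matrices of the conditionals.

Errors are of two kinds. In directions in which the conditionals vary, an error can be reversed by choosing when to send each forecast. In the other directions the error is essentially a martingale, and stays within the budget. The time spent on reversing errors is controlled by the time during which the process is atypical. The ergodic theorem makes this $o(T)$.
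\end{proof}

Both theorems need a restriction on the margins.

\begin{proposition}\label{prop:range}
\emph{(i)} If $0<\alpha<1/(d+1)$, there is a single strategy that, on every $\mu\in\cP$, earns the persuasion value and almost surely fails finitely often.

\emph{(ii)} If $\alpha\ge1/2$ and $\mu$ consists of independent fair draws between two states, every strategy satisfies $\liminf_T\E[\Fail_T]/T>0$.
\end{proposition}

\subsection{Application: Escalating punishments}

\begin{corollary}\label{cor:value}
Let $d\ge2^r+2$ and $\alpha_r<\alpha<1/2$. Suppose that $c_1>(1+\sqrt2)L$ and that $c_t$ grows at most polynomially. The informed sender's maximal long-run payoff is $\Per(C_\mu)$ for every $\mu\in\cP$. If $(c_t)$ is bounded, one uninformed strategy attains this payoff for every $\mu\in\cP$. If $(c_t)$ is unbounded, every uninformed strategy has long-run payoff $-\infty$ on some $\mu\in\cP$.
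\end{corollary}

\begin{proof}
Since $c_t\ge c_1$, the upper bound of Jain and Perchet applies. The strategy in Proposition~\ref{prop:informed} attains it, because its expected total punishment is finite. Theorem~\ref{thm:upper} gives the bounded case.

In the unbounded case, apply Theorem~\ref{thm:lower} with $\delta(T)=\max\{2T^{-1/2},\,c_{\lceil\sqrt T\rceil}^{-1/2}\}$. If $\Fail_T\ge\delta(T)T$, at least half of the failures occur after period $\sqrt T$, so $U_T\le L-\frac12c_{\lceil\sqrt T\rceil}^{1/2}$. Hence, for $\Pi$-almost every $\mu$, we have $U_{H_k}\to-\infty$ almost surely. Since $U_T\le L$, the expectations tend to $-\infty$ as well.
\end{proof}

\section{Related Literature}\label{sec:lit}

\textbf{Strategic Forecasting:} The model and the persuasion benchmark are due to Jain and Perchet (2024), who build on Kamenica and Gentzkow (2011). Theorem~\ref{thm:upper} raises their uninformed guarantee to the informed value. It also extends that guarantee from Markov chains to $\cP$, and from an asymptotic test to a test in every period. Guo and Shmaya (2021) and Feng and Tang (2025) study static problems with a cost of, or a budget for, miscalibration.

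\smallskip
\textbf{Calibration and Expert Testing:} Foster and Vohra (1998) showed that asymptotic calibration requires no knowledge of the process. Sandroni (2003) and Shmaya (2008) extend this to broad classes of tests that accept the truth for every process. Restricting the admissible processes can make screening possible (Al-Najjar et al., 2010; Pomatto, 2021). Corollary~\ref{cor:value} is a result of this kind for the ordinary calibration test.

For binary adversarial sequences, Qiao and Valiant (2021) and Dagan et al.\ (2024) prove lower bounds of order $T^{0.528}$ and $T^{0.54389}$ on $\E[\Err_T]$. Later progress includes Dai and Fishelson (2026) and the preprints arXiv:2612.20611, 2612.26869 and 2612.31356. The minimax lower bounds concern the expected error at one horizon, against an adversary designed for that horizon. Theorem~\ref{thm:lower} concerns a fixed ergodic process with finitely many conditionals, holds almost surely, and counts the periods with large error. We make no claim about the adversarial exponent. On the positive side, Liu et al.\ (2026) give error $\widetilde O(\sqrt T)$ for i.i.d.\ binary outcomes, and bounds that adapt to departures from that case. Theorem~\ref{thm:upper} achieves any exponent above $1/2$ throughout $\cP$, outside a set of periods of density zero.

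Our lower bound borrows three ideas. Batches with different biases, which the forecaster is forced to follow, come from Qiao and Valiant (2021). Collina et al.\ (2026) use the returns of a random walk to zero to bound noise that is sorted adaptively among forecasts. Placing difficult episodes at widely separated scales of one ergodic process is classical (Ryabko, 1988; Gy\"orfi et al., 1998). The main additional task here is to keep the set of conditionals finite for every finite history.

\smallskip
\textbf{Online Learning:} Our upper bound steers an error vector toward zero, as in Blackwell (1956). It uses exponential weights (Cesa-Bianchi and Lugosi, 2006) and the Prod algorithm (Cesa-Bianchi et al., 2007). The idea of keeping the regret to one distinguished expert very small appears in Even-Dar et al.\ (2008).

\section{Conclusion}\label{sec:conclusion}

For the processes in $\cP$ and $\alpha<1/2$, ignorance does not limit how well the sender can persuade. In the range of Theorem~\ref{thm:lower} it does limit how reliably she passes: she can guarantee $o(T)$ failures, and no better rate.

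We have not determined the exponent at which finitely many failures become impossible. With four states it lies between $1/5$ and $3/7$. We also do not know whether a lower bound of this kind holds with two or three states.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Al-Najjar, N., A. Sandroni, R. Smorodinsky and J. Weinstein (2010). Testing theories with learnable and predictive representations. \emph{Journal of Economic Theory} 145.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6.
\item Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item Cesa-Bianchi, N., Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66.
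\item Collina, N., J. Lu, G. Noarov and A. Roth (2026). Optimal lower bounds for online multicalibration. arXiv:2601.05245.
\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor (2024). Breaking the $T^{2/3}$ barrier for sequential calibration. arXiv:2406.13668.
\item Dai, E. and M. Fishelson (2026). Explicit asymptotic bounds for sequential calibration beyond $T^{2/3}$. arXiv:2610.07623.
\item Even-Dar, E., M. Kearns, Y. Mansour and J. Wortman (2008). Regret to the best vs.\ regret to the average. \emph{Machine Learning} 72.
\item Feng, Y. and W. Tang (2025). Persuasive calibration. arXiv:2504.03211.
\item Foster, D. and R. Vohra (1998). Asymptotic calibration. \emph{Biometrika} 85.
\item Guo, Y. and E. Shmaya (2021). Costly miscalibration. \emph{Theoretical Economics} 16.
\item Gy\"orfi, L., G. Morvai and S. Yakowitz (1998). Limits to consistent on-line forecasting for ergodic time series. \emph{IEEE Transactions on Information Theory} 44.
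\item Jain, A. and V. Perchet (2024). Calibrated forecasting and persuasion. arXiv:2406.15680, revised version.
\item Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101.
\item Liu, J., H. Luo and L. Ratliff (2026). Adaptive calibration in non-stationary environments. arXiv:2605.11490.
\item Mannor, S. and G. Stoltz (2010). A geometric proof of calibration. \emph{Mathematics of Operations Research} 35.
\item Pomatto, L. (2021). Testable forecasts. \emph{Theoretical Economics} 16.
\item Qiao, M. and G. Valiant (2021). Stronger calibration lower bounds via sidestepping. \emph{Proceedings of STOC}.
\item Ryabko, B. (1988). Prediction of random sequences and universal coding. \emph{Problems of Information Transmission} 24.
\item Sandroni, A. (2003). The reproducible properties of correct forecasts. \emph{International Journal of Game Theory} 32.
\item Shmaya, E. (2008). Many inspections are manipulable. \emph{Theoretical Economics} 3.
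\item \emph{Narrowing the sequential calibration gap from both sides} (2026). arXiv:2612.20611.
\item \emph{The exponent of sequential calibration against adaptive and oblivious adversaries} (2026). arXiv:2612.26869.
\item \emph{Optimal sequential calibration} (2026). arXiv:2612.31356.
\end{list}}

\appendix
\section{Omitted Results and Proofs}\label{sec:proofs}

\subsection{The processes in Theorem \ref{thm:lower}}

Put $\eta=\alpha-\alpha_r>0$. For each $k\ge1$ we will choose a large even integer $R_k$. Set
\[
T_k=2^{R_k},\qquad \ell_k=R_k^2,\qquad M_k=\big\lceil T_k^{2/(3r+4)}\big\rceil,\qquad m_k=2^{Q_k},
\]
where $Q_k$ is the least even integer such that $m_k\ge T_k^{2\alpha_r+\eta}$. Since $2\alpha_r+\eta<1$, we may require $Q_k<R_k$ and $R_k+2^{k+1}<Q_{k+1}$. In particular, $2Q_k\le\ell_k$.

The state is $\omega_t=(Y_t,X_t)$, where $(Y_t)_{t\in\mathbb Z}$ are independent fair bits. A period with $Y_t=1$ is a \emph{tick}, and its label $X_t$ lies in $\{0,1\}$. A period with $Y_t=0$ is a \emph{slot}, and its label lies in $\{0,1\}^r$. This uses $2^r+2$ states, and any other states never occur. The \emph{gap} of a tick is its distance from the preceding tick. Successive gaps are independent and equal $j$ with probability $2^{-j}$.

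\smallskip
\textbf{The register.} A hidden register $z\in\mathbb F_2^{\mathbb N}$ is uniform at time $0$ and independent of $Y$. Match the $2^k-1$ gap values $R_k,R_k+2,\dots,R_k+2(2^k-2)$ with the nonzero vectors $v\in\mathbb F_2^k$. A tick with one of these gaps is a \emph{$k$-jump}. It applies to $(z_1,\dots,z_k)$ a fixed invertible linear map that sends the matched vector $v$ to $(0,\dots,0,1)$. Nothing else changes the register. The maps are invertible and preserve the uniform law. Hence the register is defined at all times, and at each time it is uniform given $Y$.

The \emph{regime} is $\kappa=\min\{j:z_j=1\}$. Only a $j$-jump with $j\ge k$ can change whether $\kappa=k$. Only a $j$-jump with $j>k$ can change whether $\kappa\le k$.

\smallskip
\textbf{Labels of ticks.} A tick with an even gap gets an independent fair bit. A tick with gap $2j-1$ gets the label of the preceding tick plus $z_j$, modulo $2$. We call $Y$ together with the tick labels the \emph{carrier}.

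A tick with gap $Q_k$ is a \emph{$k$-cut}. An interval is \emph{$k$-certified} if:
\begin{enumerate}
\item it contains $k+1$ consecutive ticks, separated by gaps $1,3,\dots,2k-1$, whose successive labels differ by $0,\dots,0,1$;
\item no tick in it, except possibly the first, is a $k$-cut or a $j$-jump with $j\ge k$.
\end{enumerate}
Certification depends only on the carrier inside the interval. It implies that the regime is $k$ immediately after every tick in the interval.

\smallskip
\textbf{Labels of slots.} Fix \emph{tables} $\Theta_k:\{0,1\}^{\ell_k}\to\{1,\dots,M_k\}$. For each $k$, take a stack of $\ell_k+M_k$ cards. At every slot $t$, pick the card at depth
\[
\ell_k+I^k_t,\qquad I^k_t=\Theta_k(Y_{t-\ell_k},\dots,Y_{t-1}),
\]
and move it to the top. Each move permutes the positions, so the stack can be followed forward and backward from time $0$.

Two slots $t<t'$ form a \emph{$k$-link} if they are successive picks of one card of stack $k$ and $[t,t']$ is $k$-certified. A card picked at $t$ moves down by one position at each of the next $\ell_k$ slots, whatever the table says. Consequently $t'-t>\ell_k$, and whether $(t,t')$ is a $k$-link involves $I^k_u$ only for $t+\ell_k<u\le t'$. Given the tables, \emph{a link is therefore determined by the carrier on $[t,t']$.}

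For a $k$-link $(t,t')$, the index $k$ is the regime after the first tick following $t$. It is also the regime after the last tick preceding $t'$. Thus each slot begins at most one link and ends at most one link, and the links partition the slots into increasing chains. Give each chain an independent uniform label in $\{0,1\}^r$, shared by its slots. Let $\mu_\Theta$ be the law of the resulting states.

\begin{lemma}\label{lem:process}
For every choice of tables, $\mu_\Theta\in\cP$. Given $\omega_1,\dots,\omega_{t-1}$, the bit $Y_t$ is fair. Given also $Y_t$, the label $X_t$ is either uniform or determined.
\end{lemma}

\begin{proof}
Stationarity follows from the construction.

\emph{Conditionals.} Condition on $Y$, and let $t_0$ be the first tick in $[1,t]$, if there is one. Its label is the fresh bit of the latest tick with an even gap, plus a function of the register. So this label and the register after $t_0$ are independent and uniform. The later tick labels in $[1,t]$ are linear functions of these and of fresh bits, with coefficients determined by $Y_1,\dots,Y_t$. Thus the tick labels in $[1,t]$ are uniform on a linear subspace determined by $Y_1,\dots,Y_t$.

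Now condition on the whole carrier. Because chains are increasing, two slots of $[1,t]$ lie in one chain exactly when links inside $[1,t]$ connect them. The slot labels in $[1,t]$ are therefore uniform subject to equalities that are determined by the carrier on $[1,t]$.

The probability of a word $\omega_1\cdots\omega_t$ is the product of $2^{-t}$ and the probabilities of its labels under these two laws. Appending a state multiplies the first factor by $1/2$. Appending a tick leaves the slot factor unchanged, and the last coordinate of a uniform vector in a subspace is fair or determined given the others. Appending a slot leaves the tick factor unchanged, and the new label is a copy or is uniform. This proves the description of the conditionals, which allows at most $3(2^r+1)$ values.

\emph{Ergodicity.} The time since the last tick and the register form a stationary Markov chain. To show that it is ergodic, let $G$ be a set of its states whose indicator is almost surely constant along trajectories. Let $G_0$ be the section of $G$ at a tick. Up to null sets, $G_0$ is invariant under every jump map. So, almost surely on $\{(z_1,\dots,z_k)\ne0\}$,
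\[
\one_{G_0}(z)=\one_{G_0}(0,\dots,0,1,z_{k+1},z_{k+2},\dots).
\]
Letting $k\to\infty$ shows that $G_0$ is a tail event up to a null set. By the zero--one law $G_0$ is trivial, and hence so is $G$.

By ergodicity, infinitely often in both directions of time there are consecutive ticks $u_0<u_1<u_2$ such that $u_1,u_2$ are $1$-cuts and the regime is $1$. A link crossing $u_1$ would be a $1$-link. By certification it would lie inside $(u_0,u_2)$, which is impossible because $2Q_1\le\ell_1$. All chains are therefore finite, and each can take its label from an i.i.d.\ sequence at its first slot. The state process is thus a factor of the product of an ergodic process and an i.i.d.\ process, so it is ergodic.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Draw all entries of all tables independently and uniformly, and let $\Pi$ be the law of $\mu_\Theta$. Probabilities below include this draw. Fix a strategy and an index $k$, and drop the index from $T_k,\ell_k,M_k,m_k,Q_k$ and $I_t^k$. Put
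\[
H=H_k=10k\,4^{2^k}T,\qquad s=2^{-k-4}T/m,\qquad B=H^{1-\alpha}.
\]
Asymptotic notation refers to $T\to\infty$ with $k$ fixed. It is uniform over strategies and over the parameters of the other regimes. ``With high probability'' means with probability $1-o(1)$. We have $B\asymp T^{1-\alpha_r-\eta}$, $m/M\asymp T^{1-\alpha_r+\eta}$, $s\sqrt m\asymp T^{1-\alpha_r-\eta/2}$ and $sM^{-r/2}\asymp T^{-\eta}$. Thus $s\to\infty$ and
\begin{equation}\label{eq:scales}
\sqrt H\log H=o(B),\qquad B=o(m/M),\qquad B=o(s\sqrt m),\qquad s(\ell/\sqrt M)^r=o(1).
\end{equation}
Call $t<H$ \emph{clean} if $\Err_t\le B$. If $t$ is not clean, the sender fails in period $t+1$.

\smallskip
\textbf{Step 1: A long visit to regime $k$.} Call the carrier, together with the register, \emph{good} if:
\begin{enumerate}
\item[(a)] the words $(Y_{t-\ell},\dots,Y_{t-1})$, for $\ell<t\le H$, are distinct;
\item[(b)] every interval of length $\ell$ in $[1,H]$ contains consecutive ticks separated by gaps $1,3,\dots,2k-1$;
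\item[(c)] there are $s$ disjoint \emph{batches} $(u_i,u_i+m]\subset[1,H/2]$ such that $u_i>\ell+Q$ is a $k$-cut, the regime after $u_i$ is $k$, and the batch contains no $k$-cut and no $j$-jump with $j\ge k$.
\end{enumerate}
Two different windows of $\ell$ fair bits coincide with probability $2^{-\ell}$, even if they overlap. A fixed pattern is absent from a window with probability exponentially small in $\ell$. Since $\ell=(\log_2T)^2$, both (a) and (b) hold with high probability.

For (c), start at the first tick after $\ell$ and consider the next $H/5$ gaps. Gaps have mean $2$, so with high probability these end before $H/2$. The initial regime exceeds $k$ with probability $2^{-k}$. We will require
\begin{equation}\label{eq:later}
2H_k/T_j\le2^{-j}\qquad\text{for all }j>k.
\end{equation}
A gap produces a $j$-jump with probability at most $2/T_j$. So one of these gaps produces a $j$-jump with $j>k$ with probability at most $2^{-k}$.

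While the regime is at most $k$, each gap leads to regime $k$ with conditional probability at least $4^{-2^k}/T$. The probability that the regime stays below $k$ for $H/10$ gaps is thus at most $e^{-k}$. Once regime $k$ is reached, the next $2^{-k}T$ gaps contain a $k$-jump with probability at most $2\cdot2^{-k}$.

Divide these $2^{-k}T$ gaps into $8s$ groups of $2m$. Each gap produces a $k$-cut with probability $1/m$. Independently across groups, there is a cut in the first half and none in the second with probability at least $(1-e^{-1})/4>1/7$. With high probability this occurs in at least $s$ groups, and the last cut of each such group starts a batch. The carrier is therefore good with probability at least $1-5\cdot2^{-k}-o(1)$.

\smallskip
\textbf{Step 2: Labels within a batch.} Condition on a good carrier, on the register, and on all tables except $\Theta_k$. By (a), the indices $I_t$ at slots in $(\ell,H]$ are independent and uniform. Links inside $[1,t]$ involve only indices from $(\ell,t]$. We may therefore generate the indices and labels in chronological order.

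Consider a batch $(u,u+m]$. Any link ending in it is a $k$-link. At time $u$, the top $Q-1$ cards are those picked during the gap of the cut. If any other card is picked in the batch, its first such pick ends no link, because that link would contain both ticks of the cut's gap. This pick has a fresh uniform label. On the other hand, successive picks of one card within $(u-Q,u+m]$ always form a link, by (b) and (c).

The labels in the batch can thus be generated as follows. At time $u$, write a fresh uniform label on each card below the top $Q-1$. At each slot, display the label of the card that is picked.

Let $\beta_i\in[0,1]^r$ be the average label of the bottom $M$ cards at time $u_i$. The coordinates of all the vectors $M\beta_i$ are independent $\mathrm{Binomial}(M,1/2)$ variables. Within a batch the sum of all $\ell+M$ labels is constant. At each slot of batch $i$, given the past and the labels on the cards, each coordinate of the mean of $X_t$ is therefore within $\ell/M$ of the corresponding coordinate of $\beta_i$.

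Put $w=8r\ell/M$. Call batch $i$ \emph{isolated} if $\|\beta_i-\beta_{i'}\|_\infty>6w$ for all $i'\ne i$. The largest binomial probability is $O(M^{-1/2})$, so a given pair violates this inequality with probability $O((\ell/\sqrt M)^r)$. By \eqref{eq:scales} and Markov's inequality, with high probability at least $3s/4$ batches are isolated.

\smallskip
\textbf{Step 3: Passing requires following the bias.} Let $\chi(\omega)\in\{0,1\}^r$ be the label if $\omega$ is a slot state, and $0$ otherwise. Put $x_t=\sum_\omega f_t(\omega)\chi(\omega)$. Call a batch \emph{tracked} if it has a clean period $t_1$ in its first quarter and a clean period $t_2$ in its last quarter. If at least $s/2$ batches are not tracked, then
\begin{equation}\label{eq:goal}
\Fail_H\ge sm/8.
\end{equation}
We show that \eqref{eq:goal} also holds in the remaining case, outside an event of probability $o(1)$.

Fix a tracked batch $i$ and a coordinate $j$, and let $\varsigma_t=\operatorname{sgn}(\beta_{ij}/2-x_{tj})$. With all sums taken over $t_1<t\le t_2$,
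\begin{align*}
\sum|\beta_{ij}/2-x_{tj}|
={}&\sum\varsigma_t\big(\chi_j(\omega_t)-x_{tj}\big)
-\sum_{t\text{ a slot}}\varsigma_t(X_{tj}-\beta_{ij})\\
&-\beta_{ij}\sum\varsigma_t\big(\tfrac12-Y_t\big).
\end{align*}
Within the batch, $\varsigma_t$ is a fixed function of $f_t$. So the first sum is at most $\sqrt d\,(\Err_{t_1}+\Err_{t_2})\le2\sqrt d\,B$. By Step 2, the second sum is within $m\ell/M$ of the increment of a martingale with bounded differences. The third sum is also such an increment, for each fixed one of the $M+1$ possible values of $\beta_{ij}$. For this last assertion we do not condition on the carrier, and we use Lemma~\ref{lem:process}.

By Azuma's inequality and a union bound, with high probability all these increments are $O(\sqrt H\log H)$, simultaneously over all intervals. Then \eqref{eq:scales} gives, for large $T$,
\[
\sum_{t_1<t\le t_2}\|\beta_i/2-x_t\|_1\le2rm\ell/M=wm/4.
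\]
Since $t_2-t_1\ge m/2$, at least $m/4$ of these periods satisfy $\|\beta_i/2-x_t\|_1\le w$.

Partition $\mathbb R^r$ into half-open cubes of side $w$, called \emph{cells}. Period $t$ \emph{uses} the cell that contains $x_t$. Each tracked batch $i$ uses some cell within distance $w$ of $\beta_i/2$ at least $3^{-r}m/4$ times. For isolated batches these cells are distinct. If more than $s/2$ batches are tracked, at least $s/4$ are both tracked and isolated. Writing $n_c$ for the number of uses of cell $c$ up to $H/2$, we obtain
\begin{equation}\label{eq:spread}
\sum_c\min(n_c,m)\ge3^{-r}sm/16.
\end{equation}

\smallskip
\textbf{Step 4: Many forecasts create a large error.} This step uses no conditioning. Let $y_t$ be the probability that $f_t$ assigns to a tick. Put $\tau_t=1$ if $y_t\le1/2$, and $\tau_t=-1$ otherwise. By Lemma~\ref{lem:process}, $\xi_t=\tau_t(2Y_t-1)$ is a fair sign given the past and $f_t$. Moreover, $\tau_t(Y_t-y_t)\ge\xi_t/2$.

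Let $W_c(t)$ be the sum of $\xi_u$ over the periods $u\le t$ that use cell $c$. The cell and $\tau_u$ are both functions of $f_u$. Hence
\begin{equation}\label{eq:noise}
\sum_cW_c(t)^+\le2\sum_f\Big|\sum_{u\le t:\,f_u=f}(Y_u-y_u)\Big|\le2\sqrt d\,\Err_t.
\end{equation}
Let $Z_t$ count the periods $u\le t$ that use a cell $c$ with $W_c(u-1)=0$. When cell $c$ is used in period $u$, the quantity $W_c^+$ changes by $\xi_u$, by $(1+\xi_u)/2$ or by $0$, according as $W_c(u-1)$ is positive, zero or negative. Thus $\sum_cW_c(t)^+-Z_t/2$ is a martingale with bounded differences. With high probability, therefore,
\begin{equation}\label{eq:tanaka}
2\sqrt d\,\Err_t\ge Z_t/2-\sqrt H\log H\qquad\text{for all }t\le H.
\end{equation}

Each period counted by $Z$ starts an excursion of the walk of one cell. Let $D_i$ be the number of steps that the $i$th excursion makes by time $H/2$, with $D_i=0$ if it has not started. The excursion starts at a stopping time, and its steps are fair given the past. A simple random walk avoids returning to zero for $j$ steps with probability $O(j^{-1/2})$. Hence $\E\min(D_i,m)=O(\sqrt m)$. Also,
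\[
\sum_c\min(n_c,m)\le\sum_{i\le Z_{H/2}}\min(D_i,m).
\]
By Markov's inequality, the probability that both \eqref{eq:spread} and $Z_{H/2}\le6\sqrt d\,B$ hold is $O(B\sqrt m/(sm))$. This is $o(1)$ by \eqref{eq:scales}. If instead $Z_{H/2}>6\sqrt d\,B$, then \eqref{eq:tanaka} shows that no period in $[H/2,H)$ is clean, and \eqref{eq:goal} follows.

\smallskip
\textbf{Step 5: Choice of scales.} We have proved \eqref{eq:goal} with probability at least $1-5\cdot2^{-k}-o(1)$. Its right side equals $\lambda_kH_k$, where
\[
\lambda_k=\frac{2^{-k-7}}{10k\,4^{2^k}}
\]
does not depend on $T_k$. Choose $R_1,R_2,\dots$ successively, each so large that the $o(1)$ term is at most $2^{-k}$, that $\delta(H_k)\le\lambda_k$, and that \eqref{eq:later} holds with respect to all earlier indices. These choices do not depend on the strategy. By the Borel--Cantelli lemma, almost surely $\Fail_{H_k}\ge\delta(H_k)H_k$ for all large $k$. Fubini's theorem gives the statement for $\Pi$-almost every $\mu$. \qed

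\subsection{Lemmas for Theorem \ref{thm:upper}}

Notation from the two preceding subsections is no longer in use. Fix $\theta\in(1/2,1-\alpha)$. \emph{Epoch} $n$ consists of the periods in $(N,2N]$, where $N=2^n$. It is divided into \emph{frames} of length $h=2^{\lfloor n/2\rfloor}$. Put $K=N^\theta$. The \emph{context} $w_t$ consists of the last $\lfloor\log_dn\rfloor$ states, so there are at most $n$ contexts. Asymptotic statements refer to $n\to\infty$ and hold almost surely.

Fix $\mu\in\cP$ and extend it to $\mathbb Z$. Let $q_t^k$ be the law of $\omega_t$ given the preceding $k$ states, and let $q_t$ be its law given the whole past. Since $D$ is finite, martingale convergence gives $q_t^k=q_t$ for all large $k$, almost surely. Write $q(v)$ for the conditional after a word $v$ of positive probability. Let $\bar p=\E\delta_{\omega_t}$, and let $V$ be the span of the vectors $q(v)-\bar p$.

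We repeatedly use a consequence of Azuma's inequality and the Borel--Cantelli lemma. Suppose that for each $n$ we are given a bounded number of martingales with bounded differences. Then
\begin{equation}\label{eq:azuma}
\text{each moves by $O(n\sqrt j)$ over every interval of $j$ periods in $[1,2N]$.}
\end{equation}

\begin{lemma}\label{lem:frames}
If $(\xi_t)$ is a bounded stationary ergodic sequence of vectors, then
\[
\sum_I\Big\|\sum_{t\in I}(\xi_t-\E\xi_0)\Big\|=o(N),
\]
where $I$ runs over the frames of epoch $n$.
\end{lemma}

\begin{proof}
Fix $j$ and let $\zeta_t=\|j^{-1}\sum_{i<j}(\xi_{t+i}-\E\xi_0)\|$. The term for $I$ is at most $\sum_{t\in I}\zeta_t+O(j)$. By the ergodic theorem, the sum over frames divided by $N$ has limit superior at most $\E\zeta_0$. This tends to zero as $j\to\infty$.
\end{proof}

For any stationary law $\nu$, define
\[
\Gamma(\nu)=\sum_{k\ge1}(4d)^{-k}\operatorname{Cov}_\nu(q_0^k),\qquad
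g^j(\nu)=\bar p(\nu)+\Gamma(\nu)\delta_j\quad(j\in\Omega),
\]
with conditionals and means computed under $\nu$. Let $\hat\mu_n$ be the stationary law that repeats $\omega_1\cdots\omega_N$ periodically, with a uniform phase.

\begin{lemma}\label{lem:reserve}
Each $g^j(\nu)$ belongs to $\Delta(\Omega)$. Moreover:
\begin{enumerate}
\item[(i)] $g^j(\hat\mu_n)\to g^j(\mu)$ and $\dist(g^j(\hat\mu_n),\bar p+V)=O(n^2/\sqrt N)$;
\item[(ii)] for every nonzero $u=(u_j)\in V^\Omega$, there is $k$ such that $\E\min_j\langle u_j,q_0^k-g^j(\mu)\rangle<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\nu$, put $\psi_j=1+\sum_{k\ge1}(4d)^{-k}(q_0^k(j)-\bar p(j))$. Then
\begin{equation}\label{eq:psi}
\psi_j>0,\qquad\sum_j\psi_j=d,\qquad\E\psi_j=1,\qquad g^j=\E[\psi_j\delta_{\omega_0}].
\end{equation}
In particular, $g^j\in\Delta(\Omega)$.

(i) Each covariance is a continuous function of the probabilities of words of length $k+1$. Indeed, conditionals are bounded, so words of vanishing probability make a vanishing contribution. The series converges uniformly. The ergodic theorem therefore gives $g^j(\hat\mu_n)\to g^j(\mu)$.

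Let $x\perp V$ be a unit vector. By \eqref{eq:psi} for $\hat\mu_n$,
\[
|\langle x,g^j(\hat\mu_n)-\bar p\rangle|\le\sum_{k\ge0}(4d)^{-k}\sum_{v\in\Omega^k}\Big|\frac1N\sum_{t\le N}\one_{\{v\text{ precedes }t\text{ cyclically}\}}\langle x,\delta_{\omega_t}-\bar p\rangle\Big|.
\]
Since $\langle x,p_t-\bar p\rangle=0$, the innermost sum is a martingale apart from at most $k$ terms. Its expected absolute value is $O(\sqrt N+k)$, so the right side has expectation $O(N^{-1/2})$. Apply Markov's inequality and the Borel--Cantelli lemma to each vector of an orthonormal basis of $V^\perp$.

(ii) By \eqref{eq:psi}, $\E\sum_j\psi_j\langle u_j,q_0-g^j\rangle=0$. Hence $\E\min_j\langle u_j,q_0-g^j\rangle\le0$, and equality requires the $d$ inner products to coincide almost surely. In that case $\langle u_i-u_j,q_0\rangle$ is constant, and so is each $\langle u_i-u_j,q_0^k\rangle$. Thus $u_i-u_j\in V^\perp\cap V$, and all $u_j$ equal one vector $x\in V$. It follows that $\langle x,g^j\rangle$ does not depend on $j$, so $\Gamma x$ has equal coordinates. These coordinates sum to zero, so $\Gamma x=0$. The kernel of $\Gamma$ is $V^\perp$, which gives $x=0$, a contradiction. The inequality is therefore strict, and it remains strict for $q_0^k$ with $k$ large.
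\end{proof}

An \emph{account} consists of forecasts $f^1,\dots,f^J$ and a \emph{bias} $b\in(\mathbb R^\Omega)^J$. Choosing option $j$ in period $t$ means sending $f^j$ and adding to $b$ the vector $y_t(j)$, which has $\delta_{\omega_t}-f^j$ in block $j$ and zero elsewhere. Option $0$ is \emph{abstention}, with $y_t(0)=0$. An account that starts from zero contributes at most $\sqrt J\|b\|$ to the calibration error. Coincidences among forecasts only reduce this error.

A \emph{rule} $\varphi$ maps contexts to options, and we write $y_t(\varphi)=y_t(\varphi(w_t))$. Each account has a set of allowed rules, of size at most $(J+1)^n$.

A \emph{repair frame} may be run when a frame starts with $\|b\|>K$. For large $n$, we then have $\|b\|\ge K/2$ throughout the frame. All allowed rules start with weight $1$. In each period, draw a rule $\varphi_t$ with probability proportional to its weight and follow it. Then multiply the weight of each rule $\varphi$ by $1+z_t(\varphi)/n$, where
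\[
z_t(\varphi)=-\big\langle b_{t-1}/\|b_{t-1}\|,\;y_t(\varphi)\big\rangle.
\]

\begin{lemma}\label{lem:repair}
For each $n$, consider an account with $J$ forecasts that is run during epoch $n$, possibly with restarts between frames.
\begin{enumerate}
\item[(i)] Suppose that constant abstention is allowed. In any interval that begins at the start of a frame, the changes in $\|b\|$ during repair periods sum to at most $o(K)$.
\item[(ii)] Suppose that the forecasts converge to nonrandom limits, and let $y_t^*$ be defined from these limits. Suppose that $\dist(b,U)=o(K)$ throughout, for a fixed subspace $U$. Finally, suppose that for each nonzero $u\in U$ there is a rule $\varphi$, depending on a fixed number of past states and allowed for large $n$, with $\langle u,\E y_0^*(\varphi)\rangle<0$. Then there are $\rho>0$ and numbers $e_I\ge0$, with $\sum_Ie_I=o(N)$, such that each repair frame $I$ changes $\|b\|$ by at most $-\rho h+e_I$.
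\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar z_t$ be the weighted average of the $z_t(\varphi)$, and let $I'$ be an initial segment of a repair frame. All sums below are over $I'$. The logarithm of the total weight after $I'$ is at most $O(n)+\sum\bar z_t/n$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it is at least $\sum(z_t(\varphi)/n-z_t(\varphi)^2/n^2)$ for each allowed $\varphi$. Also, $\|b+y\|\le\|b\|+\langle b/\|b\|,y\rangle+\|y\|^2/(2\|b\|)$ and $\|y_t\|^2\le2$. The change in $\|b\|$ over $I'$ is therefore at most
\begin{equation}\label{eq:prod}
-\sum z_t(\varphi)+\frac1n\sum z_t(\varphi)^2+O(n^2)+\frac{2|I'|}K+\sum\big(\bar z_t-z_t(\varphi_t)\big).
\end{equation}
Given the states, the terms of the last sum are martingale differences.

For (i), let $\varphi$ be constant abstention, so that $z_t(\varphi)=0$. Summing \eqref{eq:prod} over at most $N/h$ frames and using \eqref{eq:azuma} gives $O(n^2N/h+N/K+n\sqrt N)$. This is $o(K)$ because $\theta>1/2$.

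For (ii), if $U=\{0\}$ there are no repair frames for large $n$. Otherwise, compactness gives $\rho>0$ and a finite set of rules such that each unit vector $u\in U$ has $\langle u,\E y_0^*(\varphi)\rangle\le-\rho$ for one of them. Since $h=o(K)$, during a repair frame $I$ the direction of $b$ stays within $o(1)$ of one unit vector of $U$. The corresponding rule satisfies
\[
\sum_{t\in I}z_t(\varphi)\ge\rho h-\Big\|\sum_{t\in I}\big(y_t^*(\varphi)-\E y_0^*(\varphi)\big)\Big\|-o(h).
\]
By \eqref{eq:azuma}, the other terms of \eqref{eq:prod} are $o(h)$, uniformly in $I$. Apply Lemma~\ref{lem:frames} to each rule in the finite set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The sender plays arbitrarily until $n$ is large enough for the following definitions to apply. Thereafter she keeps two accounts.

The \emph{reserve} has $d$ forecasts, initially arbitrary. Every rule that never abstains is allowed.

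To define the second account, cover $\Delta(\Omega)$ by $N^{O(1)}$ closed subsets of diameter at most $1/N$. In each subset choose a maximizer of $\hat u_S$. A \emph{candidate} consists of $|A|$ of these forecasts and a policy $\pi$. The policy maps contexts to distributions on $\{1,\dots,|A|\}$ whose entries are multiples of $1/N$. A rule is allowed if, in each context $w$, it abstains or chooses an option in the support of $\pi(\cdot\mid w)$. There are $e^{O(n^2)}$ candidates.

Divide the epoch into equal \emph{rounds}, whose number is the power of two in $[n^3,2n^3)$. Each round is a union of frames. A round begins with repair frames of the reserve, for as long as its bias has norm above $K$. The sender then selects a candidate and gives it zero bias. The remaining periods of the round are \emph{open}. At the start of each open frame, she takes the first applicable course:
\begin{enumerate}
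\item if the reserve's bias has norm above $K$, she repairs the reserve;
\item if the candidate's bias has norm above $K$, she repairs the candidate;
\item otherwise the frame is \emph{ordinary}, and she draws each option from $\pi(\cdot\mid w_t)$.
\end{enumerate}
Whenever the candidate abstains, she sends the first reserve forecast and books it to the reserve. If the norm of the candidate's bias ever exceeds $2K$, the candidate abstains for the rest of the round. Immediately before the first selection of epoch $n$, she replaces the reserve forecasts by $(g^j(\hat\mu_n))_j$ and resets the reserve's bias to zero. If the epoch has no selection, she does so at its end.

An open period is \emph{active} if the candidate sends one of its own forecasts. The \emph{score} of a round is the sum of $\hat u_S(f_t)$ over active periods, minus $L+1$ for each other open period. The sender computes a score for every candidate by simulating the open part of the round, including the reserve. The simulations use the realized states, the common starting position and separate random numbers. Actual play is the simulation of the selected candidate. She selects by exponential weights, restarted in each epoch, applied with learning rate $n^{-1/2}$ to the scores divided by the length of a round.

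This strategy does not depend on $\mu$. By the stopping rule, all selected candidates up to the end of epoch $n$ together contribute
\begin{equation}\label{eq:cap}
O(n^3K)=o(N^{1-\alpha})
\end{equation}
to the calibration error, at all times and on every path.

\smallskip
\textbf{Step 1: The reserve can be repaired.} In epoch $n$, the reserve forecasts come from $\hat\mu_{n-1}$ or $\hat\mu_n$, and the bias has accumulated for at most $2N$ periods. Write each increment as $(\delta_{\omega_t}-p_t)+(p_t-g^j)$. We have $p_t\in\bar p+V$. So \eqref{eq:azuma} and Lemma~\ref{lem:reserve}(i) show that the bias is within $O(n^2\sqrt N)=o(K)$ of $V^\Omega$. For each nonzero $u\in V^\Omega$, Lemma~\ref{lem:reserve}(ii) supplies the rule that chooses $j$ to minimize $\langle u_j,q_t^k-g^j(\mu)\rangle$. Hence Lemma~\ref{lem:repair}(ii) applies to the actual reserve. By the same argument, it applies to the reserve in the simulations of any fixed sequence of candidates, one for each epoch.

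\smallskip
\textbf{Step 2: A candidate with a high score.} Fix $\varepsilon\in(0,1)$. For large $k$, the law of $q_0^k$ is at least $(1-\varepsilon)C_\mu$ as a measure. Applying an optimal signal to that part and revealing the rest shows that its persuasion value is at least $\Per(C_\mu)-2L\varepsilon$. Fix such a $k$. There is then a policy $\pi^*$ on $\Omega^k$, with $|A|$ signals and posterior means $f^j$, whose expected indirect utility is at least $\Per(C_\mu)-2L\varepsilon$. Unused signals are given arbitrary forecasts.

In epoch $n$, take a candidate whose policy is within $O(1/N)$ of $\pi^*$ and has the same supports. Let its $j$th forecast be the chosen maximizer in a subset that contains $f^j$. This forecast is within $1/N$ of $f^j$ and has at least the same indirect utility. We analyze the simulations of this candidate.

After an ordinary frame, its bias has norm at most $K+\sqrt2h$. By Lemma~\ref{lem:repair}(i), the norm never reaches $2K$ for large $n$. So the stopping rule is not triggered.

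Let $V_j$ be the span of the vectors $q(v)-f^j$, over the words $v$ of positive probability and length at least $k$ whose last $k$ states give $\pi^*(j\mid v)>0$. The candidate chooses option $j$ only after such histories. By \eqref{eq:azuma}, its bias stays within $o(K)$ of $U=\prod_jV_j$.

Let $u\in U$ have $u_j\ne0$. Then $\langle u_j,q(v)-f^j\rangle\ne0$ for one of these words. Over the words of the same length, this quantity sums to zero with weights $\mu(v)\pi^*(j\mid v)$. It is therefore negative at some word of positive weight. The rule that chooses $j$ after that word, and abstains otherwise, is allowed for large $n$. Thus Lemma~\ref{lem:repair}(ii) applies to the candidate.

Under $\pi^*$, the increment of the bias has mean zero. By Lemma~\ref{lem:frames} and \eqref{eq:azuma}, the norms of the increments over ordinary frames sum to $o(N)$. The norm of the bias is nonnegative and starts each round at zero. Lemma~\ref{lem:repair}(ii) therefore shows that repairs of the candidate occupy $o(N)$ periods. In particular, it abstains $o(N)$ times.

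The simulated reserve starts each open part with norm at most $K$, and each abstention adds at most $\sqrt2$. By Step 1, its repairs occupy $O(n^3K)+o(N)=o(N)$ periods. So all but $o(N)$ open periods lie in ordinary frames. Applying Lemma~\ref{lem:frames} and \eqref{eq:azuma} to the utilities, we find that through any round the candidate's total score is at least
\[
(\Per(C_\mu)-2L\varepsilon)\cdot\#\{\text{open periods so far in the epoch}\}-o(N).
\]

\smallskip
\textbf{Step 3: The actual score.} Forecasts do not affect states, and all simulations in a round start from the same position. Given the past, the vector of scores in a round is therefore independent of the selection in that round. In units of the length of a round, exponential weights has regret $O(n^2\cdot n^{1/2}+n^3\cdot n^{-1/2})=O(n^{5/2})$ through every round (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By Azuma's inequality and the Borel--Cantelli lemma, the random selections add $O(n^{5/2})$. There are at least $n^3$ rounds, so the total loss is $o(N)$. Letting $\varepsilon\to0$ along a sequence gives, uniformly over the ends of rounds,
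\begin{equation}\label{eq:score}
\text{actual score}\ge\Per(C_\mu)\cdot\#\{\text{open periods so far in the epoch}\}-o(N).
\end{equation}

\smallskip
\textbf{Step 4: Almost all open periods are active.} Let $O_n$ and $P_n$ be the sets of open and of active periods in epoch $n$. Put $a_t=\hat a(f_t)$ on $P_n$ and $a_t=\hat a(q_t)$ on $O_n\setminus P_n$. Define
\[
x_n(p,a)=\frac1N\,\#\{t\in O_n:q_t=p,\ a_t=a\}.
\]
Since $O_n$ is a union of frames, Lemma~\ref{lem:frames} gives $\sum_ax_n(p,a)=C_\mu(p)|O_n|/N+o(1)$. For each $a$, we have
\[
\sum_{t\in P_n:\,a_t=a}(q_t-f_t)=o(N).
\]
Indeed, the terms $q_t-\delta_{\omega_t}$ are martingale differences, and the sum of the terms $\delta_{\omega_t}-f_t$ is controlled by the candidates' biases, as in \eqref{eq:cap}.

In any limit point of $x_n$, each action of positive mass is therefore a best response to its mean conditional. A nonzero limit point is thus a multiple of a signal for the prior $C_\mu$ whose recommendations the receiver is willing to follow. By compactness,
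\[
\sum_{t\in P_n}\hat u_S(f_t)-L|O_n\setminus P_n|\le N\sum_{p,a}x_n(p,a)u_S(p,a)+o(N)\le\Per(C_\mu)|O_n|+o(N).
\]
The score charges $L+1$ for each period of $O_n\setminus P_n$. Comparison with \eqref{eq:score} gives $|O_n\setminus P_n|=o(N)$.

\smallskip
\textbf{Step 5: Failures and payoffs.} The actual reserve is reset once in each epoch. By Steps 1 and 4, its bias has norm $o(N)$ at the end of each epoch, and hence at the start of the next. A second application of Step 1 shows that repairs of the reserve occupy $o(N)$ periods of epoch $n$. Consequently, all but $o(N)$ periods are active, and every sufficiently late epoch contains a selection. The reserve that is retired in such an epoch has bias of norm at most $K$.

The initial periods and all retired reserves thus contribute $O(K)$ to the calibration error. Outside its repair frames, the current reserve has bias of norm at most $K+\sqrt2h$. Together with \eqref{eq:cap}, this shows that for large $n$ the sender can fail only during repairs of the reserve. Hence $\Fail_T=o(T)$.

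Finally, the bound on the candidates' biases shows that replacing $\hat u_S(f_t)$ by $u_S(\omega_t,\hat a(f_t))$ in the active periods changes the total by $o(N)$. Each round has length $o(N)$. Summing \eqref{eq:score} over the completed epochs and the completed rounds of the current epoch gives the required bound on the payoff. \qed

\subsection{Proof of Proposition \ref{prop:informed}}

Use the strategy of Theorem~\ref{thm:upper} without the reserve, and send $p_t$ whenever the candidate abstains. Every period is then open, and Steps 2--4 and the payoff calculation in Step 5 still apply. The candidates contribute $o(t^{1-\alpha})$ to $\Err_t$ on every path, by \eqref{eq:cap}.

Abstention is decided before the state is observed. The contribution of the truthful forecasts is therefore a sum of the norms of $|D|$ martingales with bounded differences. By Azuma's inequality, it exceeds $t^{1-\alpha}/2$ with probability at most $C\exp(-t^{1-2\alpha}/C)$. Enlarging $C$ covers the initial periods. These probabilities are summable, so almost surely there are finitely many failures. \qed

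\subsection{Proof of Proposition \ref{prop:range}}

(i) Mannor and Stoltz (2010) construct a forecaster such that, on every sequence of states, almost surely
\[
\sup_{G}\Big\|\sum_{t\le T}\one_{\{f_t\in G\}}(\delta_{\omega_t}-f_t)\Big\|=O\big(T^{d/(d+1)}\sqrt{\log T}\big),
\]
where $G$ ranges over the Borel subsets of $\Delta(\Omega)$. Separating positive and negative errors in each coordinate gives the same bound for $\Err_T$. Use the strategy of Theorem~\ref{thm:upper} without the reserve, and run this forecaster on the periods in which the candidate abstains. The payoff bound holds as in Proposition~\ref{prop:informed}. Since $d/(d+1)<1-\alpha$, \eqref{eq:cap} gives $\Err_T=o(T^{1-\alpha})$ almost surely.

(ii) Let $Y_t$ indicate one of the two states. The proof of \eqref{eq:noise}, with a single cell, gives $2\sqrt d\,\Err_t\ge W(t)^+$ for a simple random walk $W$. By the central limit theorem, the probability that $\Err_t>\sqrt t\ge t^{1-\alpha}$ is bounded away from zero for large $t$. \qed

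\end{document}
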